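\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\begin{document}

\title{The narrow escape time in a flat cylinder:\\
a short proof by comparison of kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Brownian particle in a reflecting cylinder of radius $R$ and height $h$ is
absorbed at a disk of radius $a$ centered on one base. For $R\gg a$ and
$R\gg h$, Reingruber and Holcman obtained a formula for the mean escape time
from a uniformly distributed starting point. They patched two series and
solved an infinite linear system numerically. We prove their formula without
patching and without a linear system: the escape time depends monotonically on
an explicit kernel, so a pointwise bound on that kernel suffices. The remainder
is nonnegative and has an explicit bound for all $R>a$ and $h>0$. The same
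comparison shows that the coefficient in the formula lies between $\ln2/\pi^2$
and $1/4$, and tends to these values as $h/a\to0$ and $h/a\to\infty$. For a
laterally open cylinder with $h/a$ fixed and $R/a\to\infty$, we then express
the capture probability and the conditional capture time of a particle released
opposite the center of the disk in terms of its escape time in the closed
cylinder.
\end{abstract}

\section{Introduction}

The narrow escape time (NET) is the mean time that a diffusing particle needs
to find a small absorbing window in an otherwise reflecting wall. It sets the
rate of many reactions in cellular compartments, such as the binding of
neurotransmitters to receptors. For a circular window of radius $a$ in a smooth
domain of volume $|V|$, and a diffusion constant $D$, the classical result is
\cite{SSHE}
\begin{equation}\label{classical}
\tau\sim\frac{|V|}{4aD}\qquad(a\to0).
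\end{equation}
This formula fails in the synaptic cleft, whose height is comparable to the
size of the window.

Reingruber and Holcman \cite{RH} modeled the cleft as a cylinder of radius $R$
and height $h$, with the window at the center of the lower base. Their main
result is that, for $R\gg a$ and $R\gg h$, the NET averaged over the starting
point is
\begin{equation}\label{RHformula}
\tau\approx\frac{|V|}{aD}\,\frac{a_0(h/a)}{\sqrt2}
+\frac{R^2}{8D}\Big(4\ln\frac Ra-3\Big),
\qquad \frac{a_0}{\sqrt2}\in[0.07,0.25].
\end{equation}
Here $a_0/\sqrt2$ is the limit as $R\to\infty$ of the escape time, in units of
$|V|/(aD)$, of particles starting uniformly on the surface $r=a$. Their
derivation uses different eigenfunction bases for $r<a$ and $r>a$. Matching the
two expansions gives an infinite linear system, in which the limit
$R\to\infty$ is taken formally. The range of $a_0$ is found numerically.
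Grebenkov and Krapf \cite{GK} treated the laterally open cylinder by the same
kind of matching, and also by a constant flux approximation.

Our aim is a short and complete proof of (\ref{RHformula}). We show that, for
all $R>a$ and $h>0$,
\begin{equation}\label{main}
0\le\tau-\frac{|V|}{aD}\,c\Big(\frac ha\Big)
-\frac{R^2}{8D}\Big(4\ln\frac Ra-3\Big)\le\frac{R^2}{2D}\,\eps ,
\end{equation}
where $c=a_0/\sqrt2$ is given by (\ref{defc}) and $\eps$ by (\ref{defeps}).
If $R\ge2a$ and $h\le\lambda R$, then
\begin{equation}\label{epsbound}
\eps\le\frac{a^2}{R^2}+C_\lambda\,e^{-2\pi(R-a)/h},
\end{equation}
where $C_\lambda$ depends only on $\lambda$. Thus $\eps\to0$ whenever $a/R\to0$
and $h/R\to0$, with no condition on $h/a$. We also prove that
\begin{equation}\label{range}
\frac{\ln2}{\pi^2}<c(\beta)<\frac14\quad(\beta>0),\qquad
\lim_{\beta\to0}c(\beta)=\frac{\ln2}{\pi^2}=0.0702\ldots,\qquad
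\lim_{\beta\to\infty}c(\beta)=\frac14 .
\end{equation}

The proof combines two classical ideas. The first is the integral equation for
the flux through the window, which goes back to Helmholtz and Rayleigh and was
used for the NET in \cite{SSHE}. The second is the minimax definition of
capacity, due to de la Vall\'ee Poussin (see \cite{Fuglede}). It allows us to
estimate the NET without solving the integral equation. The limiting values in
(\ref{range}) are not new. Besides appearing numerically in \cite{RH}, the
first corresponds to the limit $0.28\approx4\ln2/\pi^2$ of the normalized
spreading resistance of a thin film \cite{ZLT}, whose planar analogue comes
from conformal mapping \cite{Hall}. The correction to the second, which we
obtain with an error bound in (\ref{large}), appears as an asymptotic formula
for a slab capacitance in \cite[Section 6]{GKLW}.

In the last part of the paper the lateral boundary is open, and the particle
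starts at $(r,z)=(0,h)$. Let $p(0,h)$ be the probability that it reaches the
window, $\tau_c(0,h)$ the mean time conditioned on this event, and $\tau(0,h)$
its mean escape time in the closed cylinder. For fixed $\beta=h/a$ and
$\alpha=R/a\to\infty$, we obtain
\begin{equation}\label{open}
\begin{aligned}
1-p(0,h)&=\frac{2D\,\tau(0,h)}{R^2L}\,\big(1+O(\alpha^{-2})\big),\\
\tau_c(0,h)&=\frac{\tau(0,h)}{2L^2\,p(0,h)}\,
\Big(1+O\Big(\frac{\ln\alpha}{\alpha}\Big)\Big),
\qquad L=\ln\alpha+2\pi\beta\,c(\beta).
\end{aligned}
\end{equation}
These relations give the formulas of \cite{RH} for $1-p$ and $\tau_c$ with
relative error $O(1/\ln\alpha)$. That paper also has a one-mode approximation
of $\tau(0,h)$ itself, based on a numerical comparison of two coefficients. It
is separate from (\ref{RHformula}), and we do not address it.

\section{Mean escape time from a closed cylinder}\label{sec:closed}

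We use the variables $x=r/a$ and $y=z/a$ and the parameters $\alpha=R/a>1$ and
$\beta=h/a>0$. The cylinder becomes $\Omega=\{x<\alpha,\ 0<y<\beta\}$ and the
window becomes $\Gamma=\{x<1,\ y=0\}$. The scaled mean first passage time
$u(x,y)=2D\,\tau(r,z)/R^2$ is the weak solution in $H^1(\Omega)$ of
\begin{equation}\label{bvp}
\Delta u=-\frac{2}{\alpha^2}\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\Gamma,\qquad
\p_nu=0\ \text{ on }\p\Omega\setminus\Gamma .
\end{equation}
It is axisymmetric and nonnegative. It is smooth up to the boundary except at
the rim of $\Gamma$ (even reflection in the bases removes the edges at
$x=\alpha$). We write $\bar u=2D\tau/R^2$ for its average over $\Omega$.

\subsection{Equation for the flux through the window}\label{sec:flux}

Since $u\ge0$ and $u$ vanishes on $\Gamma$, the flux
$d\mu(s)=\beta^{-1}\p_yu(s,0)\,s\,ds$ is a positive measure on $(0,1)$. For
smooth axisymmetric $v$, Green's formula reads
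\begin{equation}\label{green}
\int_\Omega\nabla u\cdot\nabla v
=\frac2{\alpha^2}\int_\Omega v-2\pi\beta\int_0^1v(s,0)\,d\mu(s).
\end{equation}
To see that the rim contributes nothing, replace $v$ by $\chi_\delta v$, where
$\chi_\delta$ rises linearly from $0$ to $1$ between the distances $\delta$ and
$2\delta$ from the rim. The gradient $\nabla\chi_\delta$ is bounded in $L^2$
and its support has volume $O(\delta^2)$, so
$\int v\nabla u\cdot\nabla\chi_\delta\to0$ by the Cauchy--Schwarz inequality.
For $v=1$, monotone convergence shows that $\mu$ is a \emph{probability}
measure. Dominated convergence then gives (\ref{green}) for every $v$.

Let $k_n=n\pi/\beta$ and $u_n(x)=\beta^{-1}\int_0^\beta u\cos(k_ny)\,dy$.
Taking $v=\varphi(x)\cos(k_ny)$ in (\ref{green}) gives, in the sense of
distributions on $(0,\alpha)$,
\[
-(xu_n')'+k_n^2\,x\,u_n=\frac{2x}{\alpha^2}\,\delta_{n0}-\mu ,
\]
with $u_n$ bounded at $0$ and $u_n'(\alpha)=0$. We write $x_<=\min(x,s)$,
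$x_>=\max(x,s)$, and $F\nu(x)=\int F(x,s)\,d\nu(s)$ for a kernel $F$ and a
measure $\nu$. The solution is $u_n=\bar u\,\delta_{n0}-g_n\mu$, where
\begin{align*}
g_0(x,s)&=\ln\frac{\alpha}{x_>}-\frac34+\frac{x^2+s^2}{2\alpha^2},\\
g_n(x,s)&=I_0(k_nx_<)K_0(k_nx_>)+\rho_nI_0(k_nx)I_0(k_ns),\qquad
\rho_n=\frac{K_1(k_n\alpha)}{I_1(k_n\alpha)}\quad(n\ge1).
\end{align*}
Indeed, $x\,\p_xg_n$ jumps by $-1$ at $x=s$ and vanishes at $x=\alpha$, and the
constant $-3/4$ makes $\int_0^\alpha g_0\,x\,dx=0$. For $x\ne1$ the function
$u(x,\cdot)$ is smooth on $[0,\beta]$, so its cosine series converges at every
point:
\begin{equation}\label{series}
u(x,y)=\bar u-g_0\mu(x)-2\sum_{n\ge1}g_n\mu(x)\cos(k_ny).
\end{equation}
We evaluate this on the window, where $u=0$. Since $g_n>0$ for $n\ge1$, we may
sum under the integral, and we obtain
\begin{equation}\label{inteq}
G\mu(x)=\bar u\quad(0<x<1),\qquad G=g_0+2\sum_{n\ge1}g_n .
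\end{equation}

\subsection{Comparison of kernels}\label{sec:comparison}

For a symmetric Borel kernel $F:(0,1)^2\to(-\infty,\infty]$ that is bounded
below, we set
\[
W(F)=\inf_\nu\ \sup_{0<x<1}F\nu(x),
\]
where $\nu$ ranges over the probability measures on $(0,1)$. Clearly $W$ is
monotone in $F$, and $W(F+t)=W(F)+t$ for constants $t$. Moreover,
\begin{equation}\label{principle}
F\sigma\equiv w\ \text{ for some probability measure }\sigma
\quad\Longrightarrow\quad W(F)=w .
\end{equation}
The choice $\nu=\sigma$ gives $W(F)\le w$. Conversely, symmetry and Tonelli's
theorem give, for every $\nu$,
\[
\sup F\nu\ \ge\int F\nu\,d\sigma=\int F\sigma\,d\nu=w .
\]
In particular, (\ref{inteq}) implies that $\bar u=W(G)$. The unknown flux no
longer appears.

\subsection{The NET for a uniform initial distribution}\label{sec:net}

We separate the terms of $G$ that depend on $\alpha$ by writing
$G=\ln\alpha-\frac34+N+E$, with
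\begin{align*}
N(x,s)&=-\ln x_>+2\sum_{n\ge1}I_0(k_nx_<)K_0(k_nx_>),\\
E(x,s)&=\frac{x^2+s^2}{2\alpha^2}+2\sum_{n\ge1}\rho_nI_0(k_nx)I_0(k_ns).
\end{align*}
The kernel $N$ depends only on $\beta$, and we define
\begin{equation}\label{defc}
c(\beta)=\frac{W(N)}{2\pi\beta}.
\end{equation}
Since $I_0$ is increasing, on $(0,1)^2$ we have
\begin{equation}\label{defeps}
0\le E\le\eps:=\frac1{\alpha^2}+2\sum_{n\ge1}\rho_nI_0(k_n)^2 .
\end{equation}
The monotonicity of $W$ now gives
\begin{equation}\label{scaled}
0\le\bar u-\Big(\ln\alpha-\frac34+2\pi\beta\,c(\beta)\Big)\le\eps .
\end{equation}
Multiplying by $R^2/(2D)$ proves (\ref{main}).

Suppose that $\alpha\ge2$ and $\beta\le\lambda\alpha$. Because
$K_1(t)/I_1(t)\sim\pi e^{-2t}$ as $t\to\infty$ and $k_n\alpha\ge\pi/\lambda$,
we have $\rho_n\le Ce^{-2k_n\alpha}$, where $C$ depends only on $\lambda$. Also
$I_0(t)\le e^t$. The sum in (\ref{defeps}) is therefore at most
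$C\sum_{n\ge1}e^{-2k_n(\alpha-1)}$, a geometric series with ratio
$e^{-2\pi(\alpha-1)/\beta}\le e^{-\pi/\lambda}$. This proves (\ref{epsbound}).

Finally, we identify $c$ with the coefficient in (\ref{RHformula}). In units of
$|V|/(aD)$, the escape time from a uniform start on $r=a$ is
$u_0(1)/(2\pi\beta)$. From $u_0=\bar u-g_0\mu$ and (\ref{scaled}) we get
$|u_0(1)-2\pi\beta c(\beta)|\le\eps$. Hence the limit as $\alpha\to\infty$ that
defines $a_0(\beta)/\sqrt2$ exists and equals $c(\beta)$.

\subsection{Range and limits of $c(\beta)$}\label{sec:range}

To prove (\ref{range}), we compare $N$ with two kernels for which $W$ is known.
The first is the Coulomb kernel. Let $\varrho=|x-se^{i\theta}|$, and let
$\langle\cdot\rangle$ denote the average over $\theta$. We use the classical
identities
\begin{equation}\label{addition}
\langle\ln\varrho\rangle=\ln x_>,\qquad
\langle K_0(k\varrho)\rangle=I_0(kx_<)K_0(kx_>),
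\end{equation}
the second being the addition theorem \cite[\S11.3]{Watson}, and the image sum
\cite[8.526.1]{GR}
\[
-\ln\varrho+2\sum_{n\ge1}K_0(k_n\varrho)
=\frac\beta\varrho+\gamma-\ln(4\beta)
-\sum_{j\ge1}\Big(\frac1j-\frac1{\sqrt{j^2+\varrho^2/(4\beta^2)}}\Big),
\]
where $\gamma$ is Euler's constant. The average of the left side is $N$. The
last sum lies between $0$ and $\zeta(3)\varrho^2/(8\beta^2)$, and
$\langle\varrho^2\rangle=x^2+s^2\le2$. With $Q=\langle1/\varrho\rangle$, it
follows that
\[
-\frac1{3\beta^2}\le N-\big(\beta Q+\gamma-\ln(4\beta)\big)\le0 .
\]
The charge distribution of the electrified disk,
$d\sigma=s\,ds/\sqrt{1-s^2}$, has mass one and satisfies $Q\sigma\equiv\pi/2$
on $(0,1)$ (see \cite[Section 2.2]{SSHE}). By (\ref{principle}),
$W(\beta Q)=\pi\beta/2$. Therefore, for all $\beta>0$,
\begin{equation}\label{large}
-\frac1{6\pi\beta^3}\le c(\beta)-\frac14
+\frac{\ln(4\beta)-\gamma}{2\pi\beta}\le0 .
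\end{equation}
This gives $c(\beta)\to1/4$ as $\beta\to\infty$. It also gives $c(\beta)<1/4$
for $\beta\ge1/2$, because $\ln2>\gamma$, and
\[
c(\beta)\ge\frac14-\frac{\ln12}{6\pi}-\frac1{162\pi}>0.11>\frac{\ln2}{\pi^2}
\qquad(\beta\ge3).
\]
The second comparison, with the logarithmic kernel of an interval, is carried
out in the appendix. It gives $c(\beta)>\ln2/\pi^2$ for $\beta\le3$,
$c(\beta)<1/4$ for $\beta\le1/2$, and the limit as $\beta\to0$. Together these
statements prove (\ref{range}).

\section{Probability of capture in a laterally open cylinder}\label{sec:prob}

In this section and the next, $\beta$ is fixed and $\alpha\to\infty$. All
constants may depend on $\beta$, and $\eps=O(\alpha^{-2})$. The probability
$p(x,y)$ of reaching the window before the lateral boundary is harmonic. It
equals $1$ on $\Gamma$ and $0$ at $x=\alpha$, and has zero normal derivative on
the rest of the boundary. We compare it with $u$ by the weak maximum principle,
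which requires no bound on the reflecting walls.

The function $H=u+x^2/(2\alpha^2)$ is nonnegative and harmonic, satisfies the
same reflecting conditions as $p$, and is $O(\alpha^{-2})$ on $\Gamma$. For
$s<1$ and $2\le x\le\alpha$ we have $g_n(x,s)\le Ce^{-k_n(x-1)}$ when $n\ge1$.
This follows from the bounds on $\rho_n$ and $I_0$ in Section \ref{sec:net} and
from $K_0(t)\le\sqrt{\pi/(2t)}\,e^{-t}$. Hence (\ref{series}) and
(\ref{scaled}) give
\begin{equation}\label{far}
H=\ln x+2\pi\beta\,c(\beta)+O(x^{-2})\qquad(2\le x\le\alpha).
\end{equation}
The harmonic function $L(1-p)-H$ is thus $O(\alpha^{-2})$ both on $\Gamma$ and
at $x=\alpha$. Consequently
\begin{equation}\label{p}
L(1-p)=u+\frac{x^2}{2\alpha^2}+O(\alpha^{-2})\qquad\text{throughout }\Omega .
\end{equation}

We need two more consequences of (\ref{far}). First, the maximum principle on
$\{x<2\}$ gives $H=O(1)$ there. Second, there is an $x_0\ge2$, independent of
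$\alpha$, such that $H\ge1$ at $x=x_0$. Then $H\ge1-p_0$ on $\{x<x_0\}$, where
$p_0$ is the capture probability in the open cylinder of radius $x_0$, and
$p_0(0,\beta)<1$ by the strong maximum principle. So $u(0,\beta)=H(0,\beta)$
stays between two positive constants, and (\ref{p}) yields the first line of
(\ref{open}).

\section{Conditional time to capture in a laterally open cylinder}

The function $A=2D\,p\,\tau_c/R^2$ satisfies $\Delta A=-2p/\alpha^2$, vanishes
on $\Gamma$ and at $x=\alpha$, and has zero normal derivative elsewhere
\cite{Gardiner}. By (\ref{far}), (\ref{p}) and the bound on $H$ for $x<2$, we
have $Lp=\ln(\alpha/x)+O(1/x)$ for $0<x\le\alpha$. We therefore set
\[
Z=LA+\frac{x^2}{2\alpha^2}\Big(1+\ln\frac\alpha x\Big)-\frac{1-p}2,
\qquad
\Delta Z=\frac2{\alpha^2}\Big(\ln\frac\alpha x-Lp\Big).
\]
This function satisfies the reflecting conditions and vanishes at $x=\alpha$.
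For a suitable constant $C$, we have $|Z|\le C/\alpha$ on $\Gamma$ and
$|\Delta Z|\le C/(\alpha^2x)$ in $\Omega$. Since $\Delta x=1/x$ in the weak
sense, the maximum principle gives $|Z|\le C(2\alpha-x)/\alpha^2$. At the point
$(0,\beta)$, using (\ref{p}), we find
\[
LA=\frac{1-p}{2}+O(\alpha^{-1})=\frac{u}{2L}+O(\alpha^{-1}).
\]
As $u(0,\beta)$ is bounded below, this is the second line of (\ref{open}).

\section{Discussion}

The proof of the NET formula rests on the identity $\bar u=W(G)$. Each term of
the formula is already visible in the kernel. The constant $\ln\alpha-3/4$
comes from the vertical average $g_0$. The coefficient $c(\beta)$ comes from
the kernel $N$ of the infinite slab, and the remainder comes from the term $E$
due to the lateral wall. All that we use about the flux is that it is a
probability measure. This is why the second eigenfunction basis, the matrix
linking the two bases, the Fourier--Bessel particular solution and the infinite
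linear system of \cite{RH} are not needed.

The error bound also covers heights of order $R$, where the formula was
expected in \cite{RH} to remain a good approximation. In particular, if
$R\ge2a$, $h\le\lambda R$ with $\lambda$ fixed, and $\beta/\ln\alpha\to\infty$,
then (\ref{main})--(\ref{range}) give back $\tau\sim|V|/(4aD)$. For the
synaptic dimensions used in \cite{RH} ($a=50$\,nm, $h=20$\,nm, $R=500$\,nm), we
have $\eps<0.0101$ and $\bar u>1.55$, so the relative error of
(\ref{RHformula}) is below $0.7\%$.

\appendix

\section{Bounds for $c(\beta)$ at small and moderate $\beta$}

With $t(x)=e^{-\pi(1-x)/\beta}$, the series for the logarithm gives
\[
P(x,s):=1-x_>+\sum_{n\ge1}\frac{e^{-k_n|x-s|}}{k_n}
=-\frac\beta\pi\ln|t(x)-t(s)| .
\]
The arcsine law of an interval of length $\ell$ has constant logarithmic
potential $\ln(4/\ell)$ on that interval \cite{ST}. For $0\le b<1$, pulling
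back the arcsine law of $[t(b),1]$ gives a probability measure $\nu_b$ on
$(b,1)$ with
\begin{equation}\label{arcsine}
P\nu_b(x)=\frac\beta\pi\ln\frac4{1-t(b)}\qquad(b\le x<1).
\end{equation}

\paragraph{Lower bound.}
Taking $x=s=1$ in (\ref{addition}) gives
\[
I_0(k)K_0(k)=\frac2\pi\int_0^1\frac{K_0(2kv)}{\sqrt{1-v^2}}\,dv ,
\]
which decreases in $k$. We subtract
$\frac1{2k}=\frac2\pi\int_0^\infty K_0(2kv)\,dv$. Since $K_0(z)$ and
$e^zK_0(z)$ are decreasing, we get
\[
I_0(k)K_0(k)-\frac1{2k}\ge\frac2\pi K_0(2k)\Big(\frac\pi2-1-\frac1{2k}\Big)>0
\qquad(k\ge1).
\]
Together with $I_0'\le I_0$, this shows that for $k\ge1$ and $x,s\in(0,1)$,
\[
2I_0(kx_<)K_0(kx_>)\ge2e^{-k|x-s|}I_0(kx_>)K_0(kx_>)\ge\frac{e^{-k|x-s|}}k .
\]
If $\beta\le3$, then $k_n\ge1$ for all $n\ge1$. As $-\ln x_>\ge1-x_>$, we
conclude that $N\ge P$. By (\ref{principle}) and (\ref{arcsine}) with $b=0$,
\begin{equation}\label{lower}
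c(\beta)\ge\frac{W(P)}{2\pi\beta}>\frac{\ln4}{2\pi^2}=\frac{\ln2}{\pi^2}
\qquad(\beta\le3).
\end{equation}

\paragraph{Upper bound.}
Let $m(z)=\sup_{v\ge z}\sqrt{2\pi v}\,e^{-v}I_0(v)$, which decreases to $1$ as
$z\to\infty$. The inequality $1-\cos\theta\ge2\theta^2/\pi^2$ in
$I_0(v)=\frac1\pi\int_0^\pi e^{v\cos\theta}d\theta$ shows that $m\le\pi/2$.
Fix $0<b<1$. The bounds $K_0(v)\le\sqrt{\pi/(2v)}\,e^{-v}$ and
$-\ln x_>\le(1-x_>)/b$ give, term by term,
\[
N(x,s)\le\frac{m(\pi b/\beta)}{b}\,P(x,s)\qquad(b\le x,s<1).
\]
For $x<b$ we have $N\nu_b(x)\le N\nu_b(b)$, because $I_0$ is increasing. Using
$\nu_b$ in the definition of $W(N)$, we obtain
\begin{equation}\label{upper}
c(\beta)\le\frac{m(\pi b/\beta)}{2\pi^2b}\,\ln\frac4{1-e^{-\pi(1-b)/\beta}} .
\end{equation}
For $\beta\le1/2$, the choice $b=1/2$ gives
\[
c(\beta)\le\frac1{2\pi}\ln\frac4{1-e^{-\pi}}<0.23 .
\]
Letting $\beta\to0$ and then $b\to1$ in (\ref{upper}), and comparing with
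(\ref{lower}), we find $\lim_{\beta\to0}c(\beta)=\ln2/\pi^2$.

\begin{thebibliography}{99}

\bibitem{Fuglede} B.~Fuglede, On the theory of potentials in locally compact
spaces, \emph{Acta Math.} 103 (1960), 139--215.

\bibitem{Gardiner} C.~W. Gardiner, \emph{Handbook of Stochastic Methods},
3rd ed., Springer, 2004.

\bibitem{GR} I.~S. Gradshteyn and I.~M. Ryzhik, \emph{Table of Integrals,
Series, and Products}, 7th ed., Academic Press, 2007.

\bibitem{GKLW} D.~S. Grebenkov, T.~Kolokolnikov, A.~E. Lindsay and M.~J. Ward,
The mean first-reaction time on a thin filament in a 3-D domain,
arXiv:2610.38715 (2026).

\bibitem{GK} D.~S. Grebenkov and D.~Krapf, Steady-state reaction rate of
diffusion-controlled reactions in sheets, arXiv:1911.00948.

\bibitem{Hall} P.~M. Hall, Resistance calculations for thin film patterns,
\emph{Thin Solid Films} 1 (1968), 277--295.

\bibitem{RH} J.~Reingruber and D.~Holcman, The narrow escape problem in a flat
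cylindrical microdomain with application to diffusion in the synaptic cleft,
arXiv:1104.1090 (2011).

\bibitem{ST} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with
External Fields}, Springer, 1997.

\bibitem{SSHE} A.~Singer, Z.~Schuss, D.~Holcman and R.~S. Eisenberg, Narrow
escape, Part I, \emph{J. Stat. Phys.} 122 (2006), 437--463;
arXiv:math-ph/0412048.

\bibitem{Watson} G.~N. Watson, \emph{A Treatise on the Theory of Bessel
Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem{ZLT} P.~Zhang, Y.~Y. Lau and R.~S. Timsit, On the spreading resistance
of thin-film contacts, \emph{IEEE Trans. Electron Devices} 59 (2012),
1936--1940.

\end{thebibliography}

\end{document}
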